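# Truthful Regression with Structured Models: The Impossibility of Truthful Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In many regression problems, the labels are reported by individuals who want the fitted model to be accurate at their own data points. For unconstrained linear regression this is no serious obstacle: a randomized mechanism makes honest reporting a dominant strategy and loses less than a factor of two in squared error. We show that no comparable guarantee exists for the standard non-convex model classes. For sparse linear models, low-rank matrix models and ReLU networks of fixed width, every truthful mechanism has an unbounded approximation ratio. This holds even if the mechanism is randomized, computationally unlimited and only required to be truthful in expectation, and each individual owns a single point. It persists if the learner may use $2k-1$ features to compete with the best $k$. The obstruction already appears with two individuals and three hypotheses, where we determine the optimal ratio up to a constant factor.

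## 1 Introduction

Training labels often come from parties who are affected by the resulting predictions. A store manager who reports demand, for example, can distort the report to pull the forecast for her own store toward the value she wants [4]. A *truthful* learning mechanism removes this incentive without payments. Its cost is measured by the ratio between its squared error and that of the best hypothesis in the class.

For linear models, this cost is now understood. Huang, Pan, Mitzenmacher, Tambe and Chen [8] show that with $d$ parameters the optimal deterministic ratio is $d+1$. For individuals who minimize expected absolute error, randomization lowers it to $2-1/(\lceil d/2\rceil+1)$. However, a learner frequently has to select a structure, such as a few features, a low-rank matrix or a small network. These classes are not convex, and the guarantees of [2, 4, 8] do not apply to them. To our knowledge, it was not known whether they admit truthful mechanisms with any bounded ratio.

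We answer this question in the negative, in three steps.

1. We exhibit three hypotheses on two data points, depending on a parameter $\varepsilon$, for which the optimal truthful ratio is $\Theta(1/\varepsilon^2)$. Both numbers are minimal.
2. We give a criterion under which this obstruction embeds in a larger class. It covers sparse regression, low-rank regression, polynomially parametrized linear models of codimension at least three, and one-hidden-layer ReLU networks with bounded weights and any width of at least two.
3. We make the obstruction quantitative. It tolerates a polynomially small incentive to lie. For best-subset regression with an intercept, bounded data and $n$ individuals, it gives a lower bound of $\tilde\Omega(n^{1/3})$.

A consequence is that averaging hypotheses and randomizing over them have very different power. If the learner may output a convex combination of our three hypotheses, ratio 3 is attainable deterministically. If it may only output a lottery over them, no constant is attainable.

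### 1.1 Related Work

We begin with strategyproof regression, which was studied by Perote and Perote-Peña [12] and by Dekel, Fischer and Procaccia [4]. The latter show that when each individual owns one point, minimizing absolute error over a convex class is group strategyproof. Chen, Podimata, Procaccia and Shah [2] extend this to weighted errors and prove a lower bound of 2 on the squared-error ratio of deterministic mechanisms. Feldman and Wilf [6] find the optimal ratios for constant functions, and Huang et al. [8] find them for linear functions. We work in the same single-point model and remove convexity.

Finite classes have been studied in two special cases. Feldman, Fiat and Golomb [5] obtain constant ratios for the total distance when selecting among candidates on a line, which corresponds to a finite class of constant functions. Meir, Procaccia and Rosenschein [11] study binary classifiers, and their lower bounds use individuals who own several points. With one point each, binary classes have a constant ratio (Proposition 2.4).

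Our result is close in spirit to the random dictatorship theorems of Gibbard [7] and Hylland [9]. Those theorems assume unrestricted preferences. Here each individual has a known loss function and one private number, so they do not apply.

Our proof builds on the classical idea of cross-differentiating the incentive constraints of two agents. Laffont and Maskin [10] use it to study budget balance. Barberà, Bogomolnaia and van der Stel [1] show that smooth strategyproof lotteries decompose into single-agent rules. We need a version that assumes no regularity, tolerates approximate incentive constraints, and remains effective near profiles where the two agents' preferences coincide.

## 2 Truthfulness in regression with a constrained class

Let $\mathcal F$ be a class of real-valued functions. There are $n$ agents. Agent $i$ has a public input $x_i$ and a private label $y_i\in\mathbb R$. We call the list of inputs the *design*, and repetitions are allowed. For a fixed design, a mechanism maps the reported labels $y$ to a random hypothesis $f_y\in\mathcal F$.

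Agent $i$ minimizes the expectation of $\ell(f(x_i)-y_i)$. The loss $\ell$ is public and continuous, vanishes at zero, and is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Unless stated otherwise, $\ell(r)=|r|$.

**Example 2.1 (best-subset regression).** Inputs lie in $\mathbb R^p$, and $\mathcal F$ consists of the maps $x\mapsto\beta^\top x$ for which $\beta$ has at most $k$ nonzero entries. More generally, each closed set $\Theta\subseteq\mathbb R^p$ defines a class $\mathcal F_\Theta=\{x\mapsto\beta^\top x:\beta\in\Theta\}$.

**Definition 2.2 (truthfulness and ratio).** A mechanism is *$\gamma$-truthful* if, whenever $y$ and $y'$ differ only in coordinate $i$,
$$\mathbb E\,\ell(f_y(x_i)-y_i)\le \mathbb E\,\ell(f_{y'}(x_i)-y_i)+\gamma .$$
It is *truthful* if this holds with $\gamma=0$. It has *ratio $\rho\ge1$ against* $\mathcal F_0\subseteq\mathcal F$ if, for every $y$,
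$$\mathbb E\sum_i(f_y(x_i)-y_i)^2\le\rho\,\inf_{f\in\mathcal F_0}\sum_i(f(x_i)-y_i)^2 .$$
If $\mathcal F_0$ is not mentioned, it equals $\mathcal F$.

This is truthfulness in expectation. Lower bounds for it therefore also apply to deterministic, universally truthful and group strategyproof mechanisms.

### 2.1 Standard truthful mechanisms do not cover non-convex classes

The general tool for constructing truthful regression mechanisms is the following.

**Theorem 2.3 ([4]; [2, Theorem 1]).** *Let $\mathcal F$ be convex, and let $w_i>0$ be weights that depend only on the design. Minimizing $\sum_i w_i|f(x_i)-y_i|$ over $\mathcal F$, with ties broken by a fixed strictly convex function, is truthful. It is in fact group strategyproof.*

Without convexity, this rule fails even for two hypotheses. Take prediction vectors $(0,0)$ and $(2,1)$, unit weights, and labels $(1.2,0)$. The rule selects $(0,0)$. Agent 1 prefers $(2,1)$ and obtains it by reporting 2.

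The failure of one rule does not show that the problem is hard. In the simplest non-convex cases, voting repairs it.

**Proposition 2.4.** *On every design, a class of two hypotheses has a truthful mechanism with ratio 15. A class of $\{0,1\}$-valued hypotheses has one with ratio 9.*

One might hope to treat sparse regression by voting over supports and fitting truthfully within the winning support. The next section rules out this approach and every other one. All proofs are in the appendices.

## 3 Feasibility of truthful model selection

### 3.1 Impossibility for three hypotheses

Consider two agents, and identify each hypothesis with its pair of predictions. For $0<\varepsilon\le1/4$, let
$$T_\varepsilon=\{A,B,C\},\qquad A=(1,-\varepsilon),\quad B=(-\varepsilon,1),\quad C=(0,0).$$

**Theorem 3.1.** *If $\gamma\le10^{-6}\varepsilon^2/\ln^2(2/\varepsilon)$, then every $\gamma$-truthful mechanism for $T_\varepsilon$ has ratio at least $1/(8\varepsilon^2)$. Conversely, there is a deterministic truthful mechanism with ratio $15/\varepsilon^2$.*

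The upper bound simply lets agent 1 choose. So, up to a constant, a truthful learner can do no better than ignore half of its data.

To see the reason, let $a$ and $b$ be the probabilities of $A$ and $B$. After an affine change of the labels to parameters $s$ and $t$, the agents' utilities are $sa-b$ and $tb-a$. A smooth truthful mechanism would satisfy
$$s\,\partial_sa=\partial_sb,\qquad t\,\partial_tb=\partial_ta,\qquad\text{and hence}\qquad(1-st)\,\partial_s\partial_ta=0 .$$
Away from the curve $st=1$, the effect of one agent's report therefore cannot depend on the other's.

Accuracy requires that agent 1 can obtain $A$ with high probability when agent 2 reports 0. It also requires the same for agent 2 and $B$. Both agents then keep this power when they use it at the same time, and the probabilities sum to more than one. Appendix A proves this without any smoothness assumption.

### 3.2 Classes that isolate a triple

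Continuous classes offer far more outcomes than $T_\varepsilon$, and a mechanism could use them to reward or punish agents. We remove that freedom by adding agents whose labels only three hypotheses fit well.

**Definition 3.2.** A class $\mathcal F$ *isolates* $f_A,f_B,f_C\in\mathcal F$ if for every $\varepsilon\in(0,1/4]$ there are inputs $x_1,x_2$ with the following properties. Write $z(f)=\big((f-f_C)(x_1),\,(f-f_C)(x_2)\big)$.

1. $z(f_A)=A$ and $z(f_B)=B$.
2. For every $R\ge1$ there is a finite list of *anchors* $x_3,\dots,x_n$, on which $f_A,f_B,f_C$ agree, such that every $f\in\mathcal F$ satisfies
$$\sum_{i=1}^n(f-f_C)(x_i)^2\le R\quad\Longrightarrow\quad\operatorname{dist}(z(f),T_\varepsilon)\le1/R .$$

**Theorem 3.3.** *Suppose $\mathcal F$ isolates $f_A,f_B,f_C$. Suppose also that either $\ell(r)=o(r^2)$ as $|r|\to\infty$, or $\mathcal F$ is bounded at each input. Then for every $\rho<\infty$ there is a design on which no truthful mechanism with outputs in $\mathcal F$ has ratio $\rho$, even against $\{f_A,f_B,f_C\}$.*

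For constrained linear models, isolation follows from a geometric condition.

**Proposition 3.4.** *Let $\Theta\subseteq\mathbb R^p$ be closed. If some two-dimensional affine plane meets $\Theta$ in exactly three points, and they are not collinear, then $\mathcal F_\Theta$ isolates them. Designs with $n=p$ agents suffice.*

**Corollary 3.5.** *In each of the following cases, there is no finite $\rho$ such that every design admits a truthful mechanism with ratio $\rho$.*

1. *$k$-sparse regression in $\mathbb R^p$, for $1\le k\le p-2$.*
2. *Regression with $(2k-1)$-sparse outputs against $k$-sparse hypotheses, for $p\ge3k$.*
3. *Linear regression on $p\times p$ matrices with rank in place of sparsity, in either of the preceding settings.*
4. *$\mathcal F_\Theta$ for any closed $\Theta$ whose complex Zariski closure is irreducible and has dimension at most $\dim\operatorname{aff}(\Theta)-3$.*

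The first case includes choosing one feature out of three with three agents. The last includes the closure of the image of any polynomial map that meets the dimension condition. The criterion also applies to models that are nonlinear in their inputs.

**Corollary 3.6.** *Let $m\ge2$ and $\Lambda\ge m$. The same conclusion holds for the networks*
$$u\mapsto c_0+\sum_{j=1}^m c_j\max(0,\,v_j^\top u+b_j),\qquad u\in\mathbb R^4,$$
*with all parameters in $[-\Lambda,\Lambda]$. It holds for every loss $\ell$ allowed in Section 2.*

### 3.3 Feasibility for convex classes

Constraints as such are not the cause of these results. The deterministic bound that Huang et al. [8] prove for linear classes extends to all convex ones.

**Proposition 3.7.** *Suppose the prediction vectors of $\mathcal F$ on the design form a closed convex set of dimension $d$. Then there is a deterministic truthful mechanism with ratio $d+1$.*

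In particular, the convex hull of $T_\varepsilon$ has ratio 3 for every $\varepsilon$. Likewise, an $\ell_1$ constraint on $\beta\in\mathbb R^p$ allows ratio $p+1$, while the sparsity constraints of Corollary 3.5 allow no finite ratio.

## 4 A lower bound in the number of agents

The designs in Proposition 3.4 use anchors of very large norm, and the models have no intercept. With bounded data and a free intercept, the cost of truthfulness still grows polynomially.

**Theorem 4.1.** *There is a constant $c>0$ such that, for all large $n$, some design of $n$ points in $[-1,1]^3$ has the following property. Every truthful mechanism for regression with an intercept and at most one feature has ratio at least $c\,n^{1/3}/(\ln n)^{4/3}$. This holds even if all labels are restricted to $[0,1]$.*

On the same design, regression with the intercept and all three features has a truthful mechanism with ratio below 2 [8].

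## 5 Summary and discussion

We showed that the accuracy guarantees of truthful linear regression do not survive model selection. Three isolated hypotheses are enough to make the optimal ratio unbounded, and such triples occur in sparse models, low-rank models and ReLU networks. Passing to the convex hull restores a bound that depends only on its dimension.

Our results have two limitations. First, the designs are worst-case, and the unavoidable gain from lying is small. For the triple that defeats a target ratio $\rho$, Theorem 3.1 forces a gain of order $1/(\rho\ln^2\rho)$ on labels in $[0,1]$. Mechanisms that tolerate larger gains, or that are tailored to benign designs, may still perform well.

Second, our argument stops at $2k-1$ features. With $2k$ features the learner can interpolate between any two $k$-sparse models, so they are no longer isolated. Whether $O(k)$ features suffice for a bounded ratio is a natural next question.

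## A The rigidity lemma

**Lemma A.1.** *Let $M\ge4$, $\lambda=\ln(2M)$ and $0\le\delta\le10^{-6}/(M\lambda^2)$. Let $I=[-M,\tfrac12]\cup\{*\}$, where $*$ is an additional report. Let $a,b:I^2\to[0,1]$ satisfy $a+b\le1$ and $a(-M,-M)=b(-M,-M)=0$. Suppose that for all $s,t\in[-M,\tfrac12]$ and $s',t'\in I$,*
$$s\,a(s,t)-b(s,t)\ge s\,a(s',t)-b(s',t)-\delta,\tag{A.1}$$
$$t\,b(s,t)-a(s,t)\ge t\,b(s,t')-a(s,t')-\delta.\tag{A.2}$$
*Then $\min\{a(*,-M),\,b(-M,*)\}\le7/8$.*

**Proof.** Suppose both numbers exceed $7/8$. We show that $a(\frac12,\frac12)>\frac12$. The hypotheses are symmetric in the two agents, so the same argument gives $b(\frac12,\frac12)>\frac12$. This contradicts $a+b\le1$. Note throughout that $\lambda>2$.

*Step 1: a grid.* Let $N=\lceil400M\rceil$ and $L=\lceil200M\lambda\rceil$. Take equally spaced points
$$-\tfrac1{2M}=s_0<\dots<s_N=\tfrac12,\qquad -M=t_0<\dots<t_L=\tfrac12 .$$
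Their spacings $h$ and $h'$ satisfy
$$\frac1{802M}\le h\le\frac1{640M},\qquad h'\le\frac9{1600\lambda}.$$
Write $a_{ij}=a(s_i,t_j)$ and $b_{ij}=b(s_i,t_j)$, and define
$$e_{ij}=s_i(a_{i+1,j}-a_{ij})-(b_{i+1,j}-b_{ij}),\qquad e'_{ij}=t_j(b_{i,j+1}-b_{ij})-(a_{i,j+1}-a_{ij}).$$

Applying (A.1) between $s_i$ and $s_{i+1}$ in both directions gives
$$-\delta-h(a_{i+1,j}-a_{ij})\le e_{ij}\le\delta .$$
Hence $|e_{ij}|\le2\delta-e_{ij}\le3\delta+h(a_{i+1,j}-a_{ij})$.

For any weights $\kappa_0\ge\dots\ge\kappa_{N-1}\ge\kappa_N=0$,
$$\sum_{i<N}\kappa_i(a_{i+1,j}-a_{ij})=\sum_{i<N}(\kappa_i-\kappa_{i+1})(a_{i+1,j}-a_{0j})\le\kappa_0 .$$
Combining these facts, and arguing in the same way from (A.2) with unit weights, we obtain
$$\sum_{i<N}\kappa_i|e_{ij}|\le3\delta\sum_{i<N}\kappa_i+h\kappa_0,\qquad\sum_{j<L}|e'_{ij}|\le3\delta L+h'.\tag{A.3}$$

*Step 2: mixed differences.* Let $\Box a_{ij}=a_{i+1,j+1}-a_{i+1,j}-a_{i,j+1}+a_{ij}$, and define $\Box b_{ij}$ likewise. Then
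$$e_{i,j+1}-e_{ij}=s_i\,\Box a_{ij}-\Box b_{ij},\qquad e'_{i+1,j}-e'_{ij}=t_j\,\Box b_{ij}-\Box a_{ij}.$$

Put $D=1-st$ and $\sigma=s+1/M$. On the rectangle spanned by the grid, we have $\sigma\in[\frac1{2M},\frac34]$ and
$$D\ge\max\{\tfrac12,\ \sigma|t|\}.\tag{A.4}$$
Indeed, for $t\le0$ we have $D=(1-|t|/M)+\sigma|t|$, and for $t\ge0$ we have $D\ge3/4$.

Let $\varphi=t/D$ and $\psi=1/D$. Eliminating $\Box b_{ij}$ and summing over $i<N$ and $j<L$ gives
$$-\sum_{i,j}\Box a_{ij}=\underbrace{\sum_{i,j}\varphi(s_i,t_j)(e_{i,j+1}-e_{ij})}_{E_1}+\underbrace{\sum_{i,j}\psi(s_i,t_j)(e'_{i+1,j}-e'_{ij})}_{E_2}.\tag{A.5}$$

*Step 3: bounding $E_1$ and $E_2$.* Let $\sigma_i=s_i+1/M$ and $S=\sum_{i<N}1/\sigma_i$. Comparison with an integral gives
$$S\le2M+\lambda/h\le803M\lambda,\qquad 4+2hS\le5\lambda .$$

By (A.4), $|\varphi|\le1/\sigma$ and $\partial_t\varphi=D^{-2}\le\min\{4,(\sigma t)^{-2}\}$. Collect the terms of $E_1$ by $e_{ij}$. The coefficient of $e_{ij}$ has absolute value at most $\kappa_{ij}$, where
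$$\kappa_{i0}=\kappa_{iL}=\frac1{\sigma_i},\qquad\kappa_{ij}=\int_{t_{j-1}}^{t_j}\min\{4,(\sigma_it)^{-2}\}\,dt\quad(0<j<L).$$
These weights are non-increasing in $i$. The integrand has integral $8/\sigma_i$ over $\mathbb R$, so $\sum_j\kappa_{ij}\le10/\sigma_i$. Applying (A.3) for each $j$ yields
$$|E_1|\le30\delta S+20Mh\le12045\,\delta M\lambda^2+\tfrac1{32}.$$

By (A.4), we also have $0<\psi\le2$ and $|\partial_s\psi|=|t|/D^2\le2/\sigma$. So the coefficient of $e'_{ij}$ in $E_2$ has absolute value at most 2 for $i\in\{0,N\}$, and at most $2h/\sigma_{i-1}$ otherwise. These bounds do not depend on $j$. By (A.3) and $L\le201M\lambda$,
$$|E_2|\le(4+2hS)(3\delta L+h')\le3015\,\delta M\lambda^2+\tfrac1{32}.$$

Thus $|E_1|+|E_2|<0.08$. The left side of (A.5) telescopes to the four corners of the grid. Since $a(s_0,\frac12)\ge0$, we get
$$a(\tfrac12,\tfrac12)\ge a(\tfrac12,-M)-a(s_0,-M)-0.08.\tag{A.6}$$

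*Step 4: the corners.* Apply (A.1) with $t=-M$, $s=s_0$ and $s'=-M$. This gives $a(s_0,-M)\le2M\delta$.

Apply it again with $t=-M$, $s=\frac12$ and $s'=*$. This gives $\frac12a(\frac12,-M)\ge\frac7{16}-\frac18-\delta$.

Substituting both bounds in (A.6),
$$a(\tfrac12,\tfrac12)\ge\tfrac58-2\delta-2M\delta-0.08>\tfrac12.\qquad\blacksquare$$

The next lemma restates this in terms of labels.

**Lemma A.2.** *For every loss $\ell$ and all sufficiently small $\varepsilon$, there is $\gamma_0>0$ such that no $\gamma_0$-truthful mechanism from labels in $[0,1]^2$ to $T_\varepsilon$ does all of the following:*

- *outputs $C$ almost surely at $(0,0)$;*
- *outputs $A$ with probability above $7/8$ at $(1,0)$;*
- *outputs $B$ with probability above $7/8$ at $(0,1)$.*

*For the absolute loss, this holds for all $\varepsilon\le1/4$ with $\gamma_0=10^{-6}\varepsilon^2/\ln^2(2/\varepsilon)$.*

**Proof.** Let $A$ and $B$ have probabilities $a$ and $b$. Agent 1 with label $y\in[0,1]$ has expected loss $\ell(-y)-c(y)\,[s(y)a-b]$, where
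$$c(y)=\ell(-\varepsilon-y)-\ell(-y)>0,\qquad s(y)=\frac{\ell(-y)-\ell(1-y)}{c(y)}.$$
The same formula holds for agent 2 with $a$ and $b$ exchanged.

Both functions are continuous. As $\varepsilon\to0$, we have $s(0)\to-\infty$ and $s(1)\to\infty$. Take $\varepsilon$ small enough that $M:=-s(0)\ge4$ and $s(1)\ge\frac12$.

Assign to each value in $[-M,\frac12]$ a label at which $s(\cdot)$ takes that value, using label 0 for $-M$. Assign label 1 to $*$. A $\gamma_0$-truthful mechanism then satisfies (A.1) and (A.2) with $\delta=\gamma_0/\min_yc(y)$. For small enough $\gamma_0$, Lemma A.1 gives the claim.

For the absolute loss, $c\equiv\varepsilon$, $s(y)=(2y-1)/\varepsilon$ and $M=1/\varepsilon$, which gives the stated value of $\gamma_0$. $\blacksquare$

## B Proofs for Sections 2 and 3

Throughout, $\mathrm{OPT}$ denotes the infimum in Definition 2.2, and norms are Euclidean.

### B.1 Proof of Proposition 2.4

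Identify hypotheses with their prediction vectors, and let $f^*$ be optimal.

For two hypotheses $f$ and $f'$, hold a majority vote with fixed tie-breaking. Agent $i$ has weight $(f_i-f'_i)^2$ and votes for the prediction closer to her report. This is truthful. If the winner $f$ differs from $f^*$, then agents with at least half of the weight satisfy $|y_i-f_i^*|\ge|f_i-f_i^*|/2$. So $\|f-f^*\|^2\le8\,\mathrm{OPT}$, and the ratio is at most $(1+\sqrt8)^2<15$.

For a binary class, round $y$ to a nearest $\bar y\in\{0,1\}^n$. Output a hypothesis $f$ nearest to $\bar y$, breaking ties by a fixed order. Changing $\bar y_i$ cannot move $f_i$ in the opposite direction, so this is truthful. Since $\|\bar y-y\|\le\|f^*-y\|$,
$$\|f-y\|\le\|f^*-\bar y\|+\|\bar y-y\|\le3\|f^*-y\|.\qquad\blacksquare$$

### B.2 Proof of Theorem 3.1

Suppose the ratio is below $1/(8\varepsilon^2)$. At $(0,0)$ we have $\mathrm{OPT}=0$, so the output is $C$ almost surely. At $(1,0)$ we have $\mathrm{OPT}=\varepsilon^2$, while $B$ and $C$ have squared error at least 1. So $A$ has probability above $7/8$. The profile $(0,1)$ is symmetric, and this contradicts Lemma A.2.

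For the upper bound, output a hypothesis $H$ whose first coordinate is nearest to $y_1$. This is truthful. If $H$ is not optimal, then $\sqrt{\mathrm{OPT}}\ge\varepsilon/2$, because the first coordinates are $\varepsilon$-separated. The diameter of $T_\varepsilon$ is at most $1.77$, so the ratio is at most $(1+3.54/\varepsilon)^2\le15/\varepsilon^2$. $\blacksquare$

### B.3 Proof of Theorem 3.3

Fix $\rho$. Choose $\varepsilon$ small enough for Lemma A.2, with $16\rho\varepsilon^2<1/8$. Take $x_1,x_2$ from Definition 3.2, and take the anchors for a large value of $R$ to be chosen below. Suppose this design has a truthful mechanism with ratio $\rho$ against the triple.

For $y\in[0,1]^2$, give agent $i\in\{1,2\}$ the label $f_C(x_i)+y_i$, and label the anchors by $f_C$. Let $f$ be the output and let $z=z(f)$. Let $\pi(z)$ be a nearest point of $T_\varepsilon$, with fixed tie-breaking. We show that the mechanism $y\mapsto\pi(z)$ contradicts Lemma A.2.

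*Accuracy.* At $y=(0,0)$ we have $\mathrm{OPT}=0$, so $z=C$ almost surely. At $y=(1,0)$ we have $\mathrm{OPT}\le\varepsilon^2$. If $\|z-y\|<1/4$, then $\|z-A\|<1/2$, and so $\pi(z)=A$. By Markov's inequality,
$$\mathbb P(\pi(z)\ne A)\le16\rho\varepsilon^2<1/8 .$$
The profile $(0,1)$ is symmetric.

*Incentives.* For every $y\in[0,1]^2$ we have $\mathrm{OPT}\le\|y\|^2\le2$. Hence $Q=\sum_i(f-f_C)(x_i)^2$ satisfies
$$\mathbb E\|z\|^2\le\mathbb EQ\le4\rho+4\le8\rho .$$
Outside the event $\{Q>R\}$, which has probability at most $8\rho/R$, we have $\|z-\pi(z)\|\le1/R$.

For $i\in\{1,2\}$ and any true label $v\in[0,1]$, put $\Delta=|\ell(z_i-v)-\ell(\pi(z)_i-v)|$. On $\{Q\le R\}$ we have $\Delta\le\omega(1/R)$, where $\omega$ is the modulus of continuity of $\ell$ on $[-3,3]$.

Under either hypothesis of the theorem, for each $\eta>0$ there is a constant $K_\eta$, independent of $R$, such that $\Delta\le\eta\|z\|^2+K_\eta$ always. Therefore
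$$\mathbb E\Delta\le\omega(1/R)+8\rho\eta+8\rho K_\eta/R .$$
This bound is uniform in $y$, $v$ and the mechanism. Choose $\eta$, and then $R$, so that it is at most $\gamma_0/2$.

Rounding then changes each side of every incentive constraint by at most $\gamma_0/2$. So $y\mapsto\pi(z)$ is $\gamma_0$-truthful, which is a contradiction. $\blacksquare$

### B.4 Proof of Proposition 3.4

Let $\beta_A,\beta_B,\beta_C$ be the three points. The vectors $\beta_A-\beta_C$ and $\beta_B-\beta_C$ are linearly independent, so there are $x_1,x_2$ satisfying condition 1 of Definition 3.2.

Let $\nu_3,\dots,\nu_p$ be a basis of the orthogonal complement of these two vectors. Since $A$ and $B$ are linearly independent, $x_1,x_2,\nu_3,\dots,\nu_p$ is a basis of $\mathbb R^p$. Put $q(\beta)=\sum_{i\ge3}(\nu_i^\top(\beta-\beta_C))^2$, which vanishes exactly on the plane.

Given $R$, the set
$$\{\beta\in\Theta:\ \|z(\beta)\|^2+q(\beta)\le R,\ \ \operatorname{dist}(z(\beta),T_\varepsilon)\ge1/R\}$$
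is compact and misses the plane. So $q\ge c$ on this set for some $c>0$. Take the anchors $x_i=W\nu_i$, with $W\ge1$ and $W^2c>R$. The three hypotheses agree on these anchors, and condition 2 holds. $\blacksquare$

### B.5 Proof of Corollary 3.5

In each case we exhibit a plane for Proposition 3.4 and apply Theorem 3.3.

1. Take the plane on which $\beta_1+\beta_2+\beta_3=1$, the next $k-1$ coordinates equal 1, and the rest equal 0. A point of it is $k$-sparse exactly when $(\beta_1,\beta_2,\beta_3)$ is a standard basis vector.

2. Take the plane $\{(u_1\mathbf 1_k,u_2\mathbf 1_k,u_3\mathbf 1_k,0):u_1+u_2+u_3=1\}$. Exactly three of its points are $(2k-1)$-sparse. They are non-collinear and $k$-sparse.

3. Place either of these planes on the diagonal. The rank of a diagonal matrix is its number of nonzero entries.

4. We use the generalized trisecant lemma [3, Proposition 2.6] in the following form. If $V\subset\mathbb P^q(\mathbb C)$ is irreducible, lies in no hyperplane, and has dimension at most $q-3$, then three general points of $V$ span a plane that meets $V$ only in those points.

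   Apply this to the projective Zariski closure $V$ of $\Theta$, with $q=\dim\operatorname{aff}(\Theta)$. Since $\Theta^3$ is Zariski dense in $V^3$, the three general points can be chosen in $\Theta$. The real plane through them meets $\Theta$ in no other point. $\blacksquare$

### B.6 Proof of Corollary 3.6

Let $g(u_4)=\sum_{r=1}^{m-2}\max(0,u_4-r)$. Consider the linearly independent forms
$$L_A=-u_1+u_2+u_3,\qquad L_B=u_1-u_2+u_3,\qquad L_C=u_1+u_2-u_3 .$$
The functions $f_H=g+|L_H|$, for $H\in\{A,B,C\}$, belong to the class. Choose inputs $x_1$ and $x_2$ at which $(L_A,L_B,L_C)$ equals $(2,1-\varepsilon,1)$ and $(1-\varepsilon,2,1)$, respectively. This gives condition 1 of Definition 3.2.

Let $\mathcal Z$ consist of the point $(1,1,1,0)$ and the three coordinate planes $P_j$ of the variables $(u_j,u_4)$, for $j=1,2,3$. The three functions agree on $\mathcal Z$. We claim that any network $f$ that agrees with them on $\mathcal Z$ is one of them.

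On $P_j$, the function $f=|u_j|+g(u_4)$ is non-differentiable exactly on the $m-1$ lines $u_j=0$ and $u_4=r$. Each neuron, restricted to $P_j$, is either constant or has a single kink line. Each of the $m-1$ lines must be the kink line of some neuron, which leaves one neuron.

This last neuron cannot have a new kink line, since no other neuron could cancel it. It also cannot be constant or have a kink line $u_4=r$. In those cases all dependence on $u_j$ would come from a single ReLU, which is constant on a half-line. So exactly two neurons have kink line $u_j=0$.

These two neurons have zero bias and zero weight on $u_4$. The others have nonzero bias and zero weight on $u_j$. Biases do not depend on $j$, so the same two neurons occur for all three planes. Evaluating on the $u_4$-axis, we obtain
$$f=g(u_4)+c\max(0,v^\top u)+c'\max(0,v'^\top u),$$
with $v$ and $v'$ supported on the first three coordinates.

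Agreement with $|u_j|$ on each of the first three axes forces $c,c'>0$ and $cv=-c'v'=(\tau,0)$ for some $\tau\in\{\pm1\}^3$. So $f=g+|\tau_1u_1+\tau_2u_2+\tau_3u_3|$. The value 1 at $(1,1,1,0)$ excludes $\tau=\pm(1,1,1)$. This proves the claim.

Now fix $R$. The parameter vectors with $\operatorname{dist}(z(f),T_\varepsilon)\ge1/R$ form a compact set. By the claim, each of them disagrees with $f_C$ somewhere on $\mathcal Z$. By continuity and compactness, there is a finite subset of $\mathcal Z$ on which all of them have total squared disagreement at least some $\mu>0$.

Repeating this subset more than $R/\mu$ times gives the anchors. The class is bounded at each input, so Theorem 3.3 applies for every $\ell$. $\blacksquare$

### B.7 Proof of Proposition 3.7

Let $K$ be the set of prediction vectors, and let $P$ be the orthogonal projection onto the span of $K-K$. Put $w_i=\sqrt{P_{ii}}$. Then $\sum_iw_i^2=d$, and $|v_i|\le w_i\|v\|$ for every $v$ in this span.

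Use the mechanism of Theorem 2.3 with these weights. Agents with $w_i=0$ receive the same prediction from every hypothesis and are ignored.

Translate so that the least-squares fit is 0, and let $z$ be the output. If $z=0$ there is nothing to prove. Otherwise, scale so that $\|z\|=1$, and flip coordinates so that $z_i\ge0$. Define
$$I=\{i:0<z_i\le y_i\},\qquad J=\{i:z_i>0,\ z_i>y_i\},\qquad\alpha=\sum_{i\in I}z_i^2 .$$

By convexity, $z$ can be moved toward 0 within $K$, and this cannot decrease the weighted absolute error. So $\sum_Jw_iz_i\le\sum_Iw_iz_i$. Using $z_i\le w_i$ and Cauchy–Schwarz,
$$1-\alpha\le\sum_Jw_iz_i\le\sum_Iw_iz_i\le\sqrt{\alpha\,(d-(1-\alpha))}.$$
Squaring gives $\alpha\ge1/(d+1)$.

Since 0 is the projection of $y$ onto $K$, we have $\theta:=-y^\top z\ge0$. Then $\sum_Jy_iz_i\le-(\alpha+\theta)$. In particular $J$ is nonempty and $\alpha<1$. By Cauchy–Schwarz,
$$\|y\|^2\ge\alpha+\frac{(\alpha+\theta)^2}{1-\alpha}\ge\frac{\alpha(1+2\theta)}{1-\alpha}\ge\frac{1+2\theta}d .$$
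Hence $\|z-y\|^2=\|y\|^2+1+2\theta\le(d+1)\|y\|^2$. $\blacksquare$

## C Proof of Theorem 4.1

Let $m=\lfloor(n-2)/2\rfloor$, and define $M>1$ by $M^3\ln^2(2M)=10^{-6}\sqrt m$. For large $n$ we have $M\ge4$ and $M^2=\Theta(n^{1/3}/(\ln n)^{4/3})$. Put $\varepsilon=1/M$.

Agents 1 and 2 have inputs $x_1=(1,-\varepsilon,0)$ and $x_2=(-\varepsilon,1,0)$, and labels $y\in[0,1]^2$. There are $m$ agents at $(1,1,1)$ with label 1. The remaining agents, at least $m$ of them, are at the origin with label 0.

With zero intercept and unit coefficient, each of the three features fits all agents other than 1 and 2 exactly. At agents 1 and 2, the three features predict $A$, $B$ and $C$, respectively.

Suppose a truthful mechanism has ratio $\rho\le M^2/25$. Let its output use feature $J$, taking $J=3$ if it uses none. We show that the mechanism that outputs $A$, $B$ or $C$ according to $J$ contradicts Lemma A.2.

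*Incentives.* Let $u$ and $v$ be the errors of the output at the origin and at $(1,1,1)$. Since $\mathrm{OPT}\le2$, we have $\mathbb E(u^2+v^2)\le2\rho/m$.

The prediction for agent $i\in\{1,2\}$ is $x_{iJ}+\xi_i$, where $\xi_i=(1-x_{iJ})u+x_{iJ}v$. Since $x_{iJ}\in\{1,0,-\varepsilon\}$, we have $\xi_i^2\le2(u^2+v^2)$, and so $\mathbb E|\xi_i|\le2\sqrt{\rho/m}$. The induced mechanism is therefore $\gamma$-truthful with
$$\gamma=4\sqrt{\rho/m}\le\frac M{\sqrt m}=\frac{10^{-6}\varepsilon^2}{\ln^2(2/\varepsilon)} .$$

*Accuracy.* At $y=(0,0)$ we have $\mathrm{OPT}=0$, which forces $u=v=0$ and $J=3$.

At $y=(1,0)$ we have $\mathrm{OPT}\le\varepsilon^2$. If $J\ne1$, then $x_{1J}\le0$. Since $m\ge2$, the squared error is then at least
$$(x_{1J}+\xi_1-1)^2+\xi_1^2\ge\tfrac12 .$$
So $\mathbb P(J\ne1)\le2\rho\varepsilon^2\le2/25<1/8$. The profile $(0,1)$ is symmetric.

This contradicts Lemma A.2. Hence every truthful mechanism has ratio greater than $M^2/25$. $\blacksquare$
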